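\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Optimal inner products and mesh-independent convergence rates for nonsymmetric two-grid methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonsymmetric and indefinite systems, optimal two-grid transfer operators are known once an inner product has been fixed. The optimal value depends on this inner product, and no choice is singled out by the system.

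Here we optimize over the inner product as well, with constants that do not depend on the problem size. We consider bounded families of smoothing error operators whose limiting Brown measure has no atoms outside the origin. Neither normality nor diagonalizability is assumed. For a given coarsening ratio and a given relative tolerance of the coarse solver, we prove an exact formula for the infimum of the mesh-independent convergence rates over all transfer operators. Every larger rate is reached by compatible transfer operators in a uniformly equivalent inner product. For sparse problems with small separators, these operators can be chosen sparse. For strictly contractive smoothers whose measure also has no mass on the unit circle, we determine the best exact two-grid bound over all uniformly equivalent inner products that satisfy the smoothing assumption. The main tool is a dimension-free version of the Weyl--Horn theorem.
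\end{abstract}

\section{Introduction}

Let $Ax=b$ be a large linear system whose matrix $A\in\C^{n\times n}$ is nonsingular, but possibly nonsymmetric and indefinite. A two-grid method combines a smoother, with error operator $S=I-M^{-1}A$, and a correction from $n_c$ coarse variables. For Hermitian positive definite (HPD) $A$, the interpolation that is optimal in the energy norm is given by eigenvectors of the symmetrized smoother \cite{XuZik,Bra}. Without symmetry, a norm has to be selected first. The choices that have been studied include the $\sqrt{A^HA}$-norm \cite{ManSou}, the $M$-norm \cite{Xu} and norms built from the eigenvectors of $M^{-1}A$ \cite{Krz}, see also \cite{Ali}. Transfer operators that make the coarse-grid correction orthogonal in the selected inner product are called compatible \cite{SouMan}.

Nabben and Rooch \cite{NR1,NR2} unified these results. They allow any HPD matrix $B$ that satisfies the smoothing assumption $\norm{S}_B<1$. In their framework the optimal error norm is the singular value $\sigma^B_{n_c+1}(S)$ of $S$ in the $B$-inner product for one smoothing step, and its square for the symmetrized cycle. This value depends on $B$. Thus two questions remain. Which inner product is the best one? And how fast can a two-grid method with a given smoother converge at all?

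For a single matrix with simple eigenvalues, the Weyl--Horn theorem \cite{Weyl,Horn} answers the first question in terms of products of eigenvalues of $S$. But multigrid theory asks for bounds that hold uniformly under mesh refinement, and the condition number of the resulting $B$ is not controlled. For non-normal smoothers the eigenvalues do predict rates that cannot be reached uniformly, see Example~\ref{ex:upwind}.

We answer both questions in the uniform sense. Let $(S_n)$ be a bounded family with limiting Brown measure $\beta$ (Definition~\ref{def:brown}). For a constant scalar stencil, $\beta$ is the distribution of the symbol of local Fourier analysis. Assume that $\beta$ has no atoms outside the origin and that $n_c/n\to\alpha\in(0,1)$. Let $s$ be the nonincreasing rearrangement of $|z|$ with respect to $\beta$. We prove the following.
\begin{enumerate}[1)]
\item Suppose that the coarse system is solved up to a relative error $\delta\in(0,1)$, as happens when the method is applied recursively. Then the infimum of the mesh-independent worst-case rates over all transfer operators is
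\begin{equation}\label{eq:rate}
 r(\alpha,\delta)=\max\Big\{\delta\rho_\infty,\ \sup_{0<t\le1}\delta^{\alpha/t}\exp\Big(\frac1t\int_0^t\log s(u)\,du\Big)\Big\},
\end{equation}
where $\rho_\infty$ is the uniform growth rate of the powers of $S_n$ (Theorem~\ref{thm:main}). The smoother may diverge. The lower bound covers oblique corrections and transfer operators that change from cycle to cycle. The upper bound needs only one compatible pair.
\item Suppose that $\norm{S_n}<1$ and that $\beta$ has no mass on the unit circle. Then the best asymptotic value of $\sigma^{B}_{n_c+1}(S_n)$ over all uniformly equivalent inner products that satisfy the smoothing assumption is
\begin{equation}\label{eq:rstar}
 r_*(\alpha)=\sup_{\alpha<t\le1}\exp\Big(\frac1{t-\alpha}\int_0^t\log s(u)\,du\Big)
\end{equation}
(Theorem~\ref{thm:norm}). Every larger rate is also reached by a V-cycle (Corollary~\ref{cor:V}).
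\item Suppose that $A_n$ and $S_n$ are sparse and that their graphs have small separators. Then every rate above \eqref{eq:rate} is reached with sparse transfer operators and sparse $B^{-1}$ (Theorem~\ref{thm:sparse}).
\end{enumerate}
These are existence results. The transfer operators are complex in general, the constants come from a compactness argument, and we do not estimate the cost of the coarse solve.

Our model of an inexact coarse solve is the usual one, see \cite{Not} and \cite[section~4]{Xu}, where upper bounds in a fixed norm are derived. Ciaramella and Vanzan \cite{CiaVan} showed that eigenvector coarse spaces need not minimize the spectral radius. For one fixed system, thresholds given by products of unstable eigenvalues are familiar from control under limited information \cite{EliMit,Qiu}, and our lower bound is a volume estimate of that kind. The main work here is the matching construction with constants independent of $n$. It uses a theorem of Haagerup and Schultz \cite{HS} and the Aluthge transform \cite{Alu}. The idea of approaching a normal operator within a similarity orbit goes back, to our knowledge, to Haagerup, cf.\ \cite{DykSch}. Similar changes of metric are used for Lyapunov exponents \cite{Boc}.

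Section~\ref{sec:prelim} collects facts on singular values and the Brown measure. In section~\ref{sec:twogrid} we define the two-grid iteration and prove the lower bound. Section~\ref{sec:horn} contains the dimension-free Weyl--Horn theorem. The optimality results and some examples follow in section~\ref{sec:opt}.

\section{Singular values and the Brown measure}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\kappa$ for the condition number, and $\calR$, $\calN$ for range and kernel. Further, $|Y|=(Y^HY)^{1/2}$ and $\log^+=\max\{\log,0\}$. A contraction is a matrix of norm at most one. Hermitian matrices are compared in the Loewner order.

For HPD $B$ let $\norm{x}_B^2=x^HBx$, and let $\sigma_1^B(S)\ge\dots\ge\sigma_n^B(S)$ be the singular values of $B^{1/2}SB^{-1/2}$. Thus $\norm{S}_B=\sigma_1^B(S)$. If $B^{-1}=WW^H$, these are the singular values of $W^{-1}SW$, and $\kappa(B)=\kappa(W)^2$. With $X=B^{-1}$, Sylvester's law of inertia gives
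\begin{equation}\label{eq:inertia}
 \#\{j:\sigma_j^B(S)>r\}=\text{number of positive eigenvalues of }SXS^H-r^2X .
\end{equation}
We need two classical results.

\begin{theorem}[Weyl \cite{Weyl}, Horn \cite{Horn}]\label{thm:WH}
A matrix with eigenvalues $\lambda_1,\dots,\lambda_m$, ordered by decreasing modulus, and singular values $\sigma_1\ge\dots\ge\sigma_m$ exists if and only if $|\lambda_1\cdots\lambda_j|\le\sigma_1\cdots\sigma_j$ for all $j$, with equality for $j=m$.
\end{theorem}

\begin{theorem}[Araki \cite{Ara}]\label{thm:araki}
For positive semidefinite $Y,Z$ and $q>0$ we have $\tr|Y^{1/2}Z^{1/2}|^{2q}\le\tr|YZ|^q$.
\end{theorem}

A \emph{family} is a sequence of matrices $Y_n\in\C^{n\times n}$, where $n$ runs through an infinite set of integers. Let $\tau=\frac1n\tr$ and $\norm{Y}_{(p)}=(\tau|Y|^p)^{1/p}$ for $p=1,2$. To pass to the limit, we fix a free ultrafilter $\omega$ on the index set. The bounded families, modulo those with $\lim_\omega\norm{Y_n}_{(2)}=0$, form the tracial ultraproduct $\calM$. It is a von Neumann algebra, more precisely a II$_1$ factor, with trace $\tau(Y)=\lim_\omega\tau(Y_n)$. The image of a family in $\calM$ is called its \emph{class}. Passing to the class commutes with the continuous functional calculus. ``Almost all $n$'' means all $n$ in some set that belongs to the ultrafilter.

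\begin{theorem}[Brown \cite{Bro}, Haagerup and Schultz {\cite[Theorem~8.1]{HS}}]\label{thm:brown}
For each $T\in\calM$ there is a unique compactly supported probability measure $\beta_T$ on $\C$ such that
\[
 U_T(z):=\inf_{\eta>0}\tfrac12\,\tau\log(|T-z|^2+\eta)=\int\log|z-\lambda|\,d\beta_T(\lambda)\qquad(z\in\C).
\]
This Brown measure has the following properties.
\begin{enumerate}[(1)]
\item It is supported in the spectrum of $T$ and invariant under similarity in $\calM$. For normal $T$ it is the spectral distribution.
\item $\int|z|^2\,d\beta_T\le\norm{T}_{(2)}^2$.
\item $\tau f(|T^N|^{1/N})\to\int f(|z|)\,d\beta_T$ as $N\to\infty$, for every continuous $f$.
\end{enumerate}
\end{theorem}

\begin{definition}\label{def:brown}
A bounded family $(S_n)$ has the \emph{limiting Brown measure} $\beta$ if its class has Brown measure $\beta$ for every free ultrafilter.
\end{definition}

A sufficient condition in terms of matrices is that
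\[
 \lim_{\eta\downarrow0}\lim_{n\to\infty}\frac1{2n}\log\det(|S_n-zI|^2+\eta I)=\int\log|z-\lambda|\,d\beta(\lambda)\qquad(z\in\C).
\]
Every bounded family has a subfamily with a limiting Brown measure, since it suffices to make the normalized traces of all words in $S_n,S_n^H$ converge. The measure is not changed by similarities with bounded condition numbers, or by bounded perturbations of rank $o(n)$. In particular, a constant scalar stencil on a cube with arbitrary bounded boundary rows has the same limiting measure as its periodic version. This is the distribution of the symbol, which may be far from the distribution of the eigenvalues.

\begin{lemma}\label{lem:lift}
Every normal contraction $T\in\calM$ is the class of a family of normal contractions $D_n$. Their eigenvalue distributions converge weakly to $\beta_T$ along $\omega$.
\end{lemma}

\begin{proof}
By the spectral theorem, $T$ is a norm limit of normal contractions with finite spectrum. Each of these has the form $f(H)$ with $H$ self-adjoint and $f$ continuous, $|f|\le1$. It is the class of the normal contractions $f(H_n)$, where the $H_n$ are Hermitian and represent $H$. Hence the $\norm{\cdot}_{(2)}$-distance from a representative of $T$ to the set of normal contractions tends to zero along $\omega$. Let $D_n$ be a nearest point. The last claim follows from the convergence of the moments.
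\end{proof}

\section{Mesh-independent convergence in nonsymmetric AMG}\label{sec:twogrid}

From now on $(A_n)$ is a family of nonsingular matrices, and $S_n=I-M_n^{-1}A_n$ is a bounded family with limiting Brown measure $\beta$. The number $n_c=n_c(n)$ of coarse variables satisfies $n_c/n\to\alpha\in(0,1)$. We drop the index $n$ when it is fixed. The reference norm is the Euclidean one. Except in section~\ref{sec:sparse}, any other reference inner product is covered by a change of basis.

We set
\[
 \rho_\infty=\inf_{N\ge1}\limsup_{n\to\infty}\norm{S_n^N}^{1/N},\qquad s(t)=\inf\{x\ge0:\beta(|z|>x)\le t\},
\]
and, for $r>0$,
\begin{equation}\label{eq:h}
 h(r)=\int\log^+\frac{|z|}{r}\,d\beta(z)=\max_{0\le t\le1}\int_0^t\log\frac{s(u)}r\,du .
\end{equation}
The function $h$ is continuous, and it is strictly decreasing where it is positive. By Theorem~\ref{thm:brown}~(1), $\beta$ is supported in the disc $|z|\le\rho_\infty$. We use the convention $\exp(-\infty)=0$.

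\subsection{The inexact coarse-grid correction}

Let $P,R\in\C^{n\times n_c}$ be such that $A_c=R^HAP$ is nonsingular, and let $\Pi_A=PA_c^{-1}R^HA$. For the current error $e$, the coarse system has the solution $y=A_c^{-1}R^HAe$. Given an HPD matrix $B_c$ and a tolerance $\delta\in(0,1)$, one cycle is
\begin{equation}\label{eq:cycle}
 e\mapsto S(e-P\tilde y),\qquad\text{where}\quad\norm{\tilde y-y}_{B_c}\le\delta\norm{y}_{B_c}.
\end{equation}
Every such $\tilde y$ is \emph{admissible}. Hence the coarse solver may be nonlinear and may vary from cycle to cycle. The matrix $B_c$ is chosen together with $P$ and $R$. It can be turned into any prescribed HPD matrix by a change of basis in $\calR(P)$.

\begin{definition}\label{def:rate}
A number $r>0$ is a \emph{uniform rate} for the tolerance $\delta$ if there is a constant $K$ with the following property. For every sufficiently large $n$ one can choose $P,R,B_c$ such that the error after $N$ cycles satisfies
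\[
 \norm{e_N}\le Kr^N\norm{e_0}
\]
for all $N$, all $e_0$ and all admissible coarse solutions. The choice may depend on the number of the cycle, but not on the iterates.
\end{definition}

The projection $\Pi_A$ is $B$-orthogonal if $P=P_*:=B^{-1}A^HR$ or $R=R_*:=A^{-H}BP$, see \cite{SouMan,NR1}. For such compatible pairs the worst case in \eqref{eq:cycle} is governed by
\[
 Q_\delta=I-(1-\delta)\Pi_A .
\]

\begin{lemma}\label{lem:compatible}
Let $B$ be HPD.
\begin{enumerate}[(1)]
\item If $\Pi_A$ is $B$-orthogonal, $B_c=P^HBP$ and $\norm{SQ_\delta}_B\le r$, then every cycle \eqref{eq:cycle} satisfies $\norm{e_{j+1}}_B\le r\norm{e_j}_B$. Hence $\norm{e_N}\le\kappa(B)^{1/2}r^N\norm{e_0}$.
\item If $\norm{S}_B\le r/\delta$ and $\sigma^B_{n_c+1}(S)\le r$, then a pair $(P,R)$ as in (1) exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $e-P\tilde y=Q_\delta u$ with $u=(I-\Pi_A)e+\delta^{-1}P(y-\tilde y)$. The two terms of $u$ are $B$-orthogonal, and the second has $B$-norm at most $\norm{Py}_B=\norm{\Pi_Ae}_B$. Thus $\norm{u}_B\le\norm{e}_B$.

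(2) Let the columns of $P$ be the first $n_c$ right singular vectors of $S$ in the $B$-inner product, and let $R=R_*$. Then $SQ_\delta$ has the singular values $\delta\sigma_j^B(S)$ for $j\le n_c$ and $\sigma_j^B(S)$ for $j>n_c$.
\end{proof}

\subsection{A lower bound for arbitrary transfer operators}

The next result needs no compatibility and no assumption on atoms.

\begin{proposition}\label{prop:lower}
If $r$ is a uniform rate for the tolerance $\delta$, then
\[
 \delta\rho_\infty\le r\qquad\text{and}\qquad h(r)\le\alpha\log(1/\delta).
\]
\end{proposition}

\begin{proof}
In cycle $j$, expand $y$ in a $B_c$-orthonormal basis and multiply its $i$th coefficient by $1-\theta_{ji}$. This is admissible if $|\theta_{ji}|\le\delta$. The error operator of the cycle is then
\[
 S\Big(I-\sum_{i=1}^{n_c}(1-\theta_{ji})\Pi_{ji}\Big)
\]
with matrices $\Pi_{ji}$ of rank one. Let $E(\theta)$ be the product of the first $N$ of these operators. Then $E(1,\dots,1)=S^N$, and $\norm{E(\theta)}\le Kr^N$ if all $\theta_{ji}=\pm\delta$.

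For an affine matrix function $f$ of one variable we have
\begin{equation}\label{eq:affine}
 f(1)=\frac{1+\delta}{2\delta}f(\delta)-\frac{1-\delta}{2\delta}f(-\delta),
 \qquad\text{so}\qquad\norm{f(1)}\le\delta^{-1}\max_\pm\norm{f(\pm\delta)} .
\end{equation}
First let $\theta_{ji}$ be independent of $i$. Then $E$ is affine in each of $N$ variables, and \eqref{eq:affine} gives $\norm{S^N}\le K(r/\delta)^N$. This proves the first inequality.

Now let all $n_cN$ variables be independent. Each of them enters $E$ through a term of rank one, so every minor of $E$ is affine in each variable. We apply \eqref{eq:affine} to the $m$th compound matrix, whose norm is the product of the $m$ largest singular values. This gives
\[
 \sigma_1(S^N)\cdots\sigma_m(S^N)\le\delta^{-n_cN}(Kr^N)^m\qquad(1\le m\le n).
\]
Let $r'>r$ and let $N$ be so large that $Kr^N\le(r')^N$. If $m$ is the number of singular values above $(r')^N$, we obtain
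\[
 \tau\log^+\big(|S_n^N|^{1/N}/r'\big)\le\frac{n_c}{n}\log(1/\delta).
\]
Take the limit along an ultrafilter and then let $N\to\infty$. By Theorem~\ref{thm:brown}~(3), $h(r')\le\alpha\log(1/\delta)$. Finally let $r'\downarrow r$.
\end{proof}

\section{A dimension-free Weyl--Horn theorem}\label{sec:horn}

By Lemma~\ref{lem:compatible} we have to bound $\sigma_1^B(S)$ and $\sigma_{n_c+1}^B(S)$ at the same time, while $\kappa(B)$ stays bounded. We first move $S$ close to a normal matrix, then redistribute the singular values of that matrix, and finally remove the approximation error. The last step needs care. The error is small only in the normalized trace, whereas the bound on $\sigma_1^B(S)$ must hold exactly.

\begin{lemma}\label{lem:aluthge}
Let $N$ be a power of two and $\varepsilon>0$. There is a constant $C(N,\varepsilon)$ such that every contraction $S$, of any size, is similar to a contraction $S'=V^{-1}SV$ with $\kappa(V)\le C(N,\varepsilon)$ and
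\[
 \norm{S'}_{(2)}^2\le\tau|S^N|^{2/N}+\varepsilon .
\]
\end{lemma}

\begin{proof}
It suffices to find, for given $m$ and $\varepsilon$, such a similarity with
\begin{equation}\label{eq:halve}
 \tau|(S')^m|^{2/m}\le\tau|S^{2m}|^{1/m}+\varepsilon,
\end{equation}
and to apply it successively for $m=N/2,N/4,\dots,1$.

Write $Y=S^m=U|Y|$ with $U$ unitary. For $\eta>0$ put $H=(Y^HY+\eta I)^{1/2}$ and $S'=H^{1/2}SH^{-1/2}$. Then $\kappa(H^{1/2})\le(1+1/\eta)^{1/4}$. Since $S$ commutes with $Y$, we have $S^HH^2S\le H^2$, that is $\norm{HSH^{-1}}\le1$. With the spectral radius $\rho$ we get
\[
 \norm{S'}^2=\rho(S^HHSH^{-1})\le1 .
\]
Both $H^{1/2}$ and $|Y|H^{-1/2}$ differ from $|Y|^{1/2}$ by at most $\eta^{1/4}$ in norm. Hence $(S')^m=H^{1/2}U|Y|H^{-1/2}$ differs by at most $2\eta^{1/4}$ from
\[
 \widetilde Y=|Y|^{1/2}U|Y|^{1/2}=|Y|^{1/2}|Y^H|^{1/2}U .
\]
Moreover $Y^2=U|Y||Y^H|U$. Thus Theorem~\ref{thm:araki} yields $\tau|\widetilde Y|^{2/m}\le\tau|Y^2|^{1/m}$. The singular values of $(S')^m$ and $\widetilde Y$ differ by at most $2\eta^{1/4}$. Therefore \eqref{eq:halve} holds for an $\eta$ that depends only on $m$ and $\varepsilon$.
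\end{proof}

For a normal matrix we apply Horn's theorem to small groups of well separated eigenvalues.

\begin{lemma}\label{lem:groups}
For $\eta\in(0,1]$ there is a constant $C(\eta)$ with the following property. Let $0<r<1$ and let $D$ be a normal contraction with eigenvalues $\lambda_i$. Assume that for each $i$ with $|\lambda_i|>r$ at most $w$ indices $j$ satisfy $|\lambda_j-\lambda_i|<\eta$. Then there is a matrix $W$ with $\kappa(W)\le C(\eta)$ such that $W^{-1}DW$ is a contraction with at most
\[
 w+\sum_i\frac{\log^+(|\lambda_i|/r)}{\log(1/r)}
\]
singular values larger than $r$.
\end{lemma}

\begin{proof}
We may assume that $D$ is diagonal. The entries of modulus at most $r$ are left unchanged. By greedy coloring, the others can be split into at most $w$ groups such that any two members of a group have distance at least $\eta$. Comparing areas shows that a group has $m\le(1+2/\eta)^2$ members.

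Consider one group $\lambda_1,\dots,\lambda_m$, ordered by decreasing modulus. Write $|\lambda_i|=r^{1-u_i}$ with $u_i\in(0,1]$, and let $L=\sum_iu_i$. Put
\[
 v_i=\min\{1,\max\{0,L-i+1\}\},\qquad\sigma_i=r^{1-v_i}.
\]
Then $v_1+\dots+v_j=\min\{j,L\}\ge u_1+\dots+u_j$, with equality for $j=m$. By Theorem~\ref{thm:WH} there is a matrix $G$ with eigenvalues $\lambda_i$ and singular values $\sigma_i$. It is a contraction with $\lceil L\rceil$ singular values larger than $r$.

The spectral projections $\prod_{j\ne i}(G-\lambda_jI)/(\lambda_i-\lambda_j)$ have norm at most $(2/\eta)^{m-1}$. Hence the matrix of unit eigenvectors of $G$ has norm at most $\sqrt m$, and its inverse has norm at most $\sqrt m\,(2/\eta)^{m-1}$. We take the direct sum over all groups and use $\lceil L\rceil\le L+1$.
\end{proof}

The third lemma turns an inequality in $\calM$ into an exact matrix inequality. It does not require the spectra to stay away from the unit circle, which matters because smoothers damp some components arbitrarily slowly.

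\begin{lemma}\label{lem:repair}
Let $T\in\calM$ be the class of a family of contractions $S_n$, and assume that $\norm{T^j}_{(2)}\to0$ as $j\to\infty$. Let $X\in\calM$ satisfy $X\ge0$ and $TXT^*\le X$. For every $\varepsilon>0$ there is a bounded family $X_n'\ge0$ with $S_nX_n'S_n^H\le X_n'$ for all $n$, whose class $X'$ satisfies $\norm{X-X'}_{(1)}\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $c=\norm{X}$. We represent $\Gamma=X-TXT^*$ by matrices with $0\le\Gamma_n\le cI$. Fix $N$, and let $\mathcal E_n$ be spanned by the eigenvectors of $S_n^N(S_n^N)^H$ with eigenvalue at most $1/2$. Its codimension is at most $2n\norm{S_n^N}_{(2)}^2$. The same bound holds for the subspace $\{x:\Gamma_n^{1/2}x\in\mathcal E_n\}$. Let $\pi_n$ be the orthogonal projection onto this subspace and $\Gamma_n'=\Gamma_n^{1/2}\pi_n\Gamma_n^{1/2}$. Since $\calR(\Gamma_n')\subseteq\mathcal E_n$, we have
\[
 0\le\Gamma_n'\le\Gamma_n,\qquad\Gamma_n'\le2c\big(I-S_n^N(S_n^N)^H\big),\qquad\tau(\Gamma_n-\Gamma_n')\le2c\norm{S_n^N}_{(2)}^2 .
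\]
By the second inequality and telescoping, the series $X_n'=\sum_{j\ge0}S_n^j\Gamma_n'(S_n^j)^H$ converges and $X_n'\le2cNI$. Clearly $X_n'-S_nX_n'S_n^H=\Gamma_n'\ge0$.

Let $\Gamma'$ be the class of $(\Gamma_n')$. For every $J$, the difference $Z=X-X'$ satisfies
\[
 Z=\sum_{j<J}T^j(\Gamma-\Gamma')(T^j)^*+T^JZ(T^J)^* .
\]
The last term tends to zero in $\norm{\cdot}_{(2)}$ as $J\to\infty$. Hence $Z\ge0$, and so $0\le Z\le X\le c$. The same identity now gives
\[
 \norm{Z}_{(1)}=\tau(Z)\le2cJ\norm{T^N}_{(2)}^2+c\norm{T^J}_{(2)}^2 .
\]
Choose first $J$ and then $N$ so large that both terms are at most $\varepsilon/2$.
\end{proof}

We can now combine the three lemmas.

\begin{theorem}\label{thm:horn}
Let $(S_n)$ be a bounded family with limiting Brown measure $\beta$, let $n_c/n\to\alpha\in(0,1)$, and put $a=\sup_{z\ne0}\beta(\{z\})$. Let $0<r<\gamma$ satisfy
\[
 h(r)<(\alpha-a)\log(\gamma/r).
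\]
Assume one of the following conditions:
\begin{enumerate}[(i)]
\item $\norm{S_n}\le\gamma$ for all $n$, and $\beta(|z|=\gamma)=0$.
\item $\rho_\infty<\gamma$.
\end{enumerate}
Then there are HPD matrices $B_n$ with $\sup_n\kappa(B_n)<\infty$ such that, for all sufficiently large $n$,
\[
 \norm{S_n}_{B_n}\le\gamma\qquad\text{and}\qquad\sigma^{B_n}_{n_c+1}(S_n)\le r .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} Under (ii) there is an $N$ with $\norm{S_n^N}\le\gamma^N$ for all large $n$. The matrices $H_n=\sum_{j=0}^{N-1}\gamma^{-2j}(S_n^j)^HS_n^j$ have bounded condition numbers and satisfy $S_n^HH_nS_n\le\gamma^2H_n$. Replacing $S_n$ by $H_n^{1/2}S_nH_n^{-1/2}$ does not change $\beta$ and leads to (i). So we assume (i) and, after scaling, $\gamma=1$.

Call a matrix $S\in\C^{n\times n}$ \emph{$C$-bad} if there is no $W$ with $\kappa(W)\le C$ such that $W^{-1}SW$ is a contraction with at most $n_c(n)$ singular values larger than $r$. Suppose that the theorem is false. Then there is a subsequence whose $j$th member is $j$-bad. We choose a free ultrafilter on this subsequence. For every $C$, almost all $S_n$ are then $C$-bad. Let $T$ be the class of $(S_n)$.

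\emph{Step 2: a bad family with a normal class.} Let $m_2=\int|z|^2d\beta$ and let $p\ge1$ be an integer. By Theorem~\ref{thm:brown}~(3) there is a power of two $N$ with $\tau|T^N|^{2/N}\le m_2+1/p$. Lemma~\ref{lem:aluthge} gives contractions $S_n^{(p)}$ whose class $T_p$ is similar to $T$ and satisfies $\norm{T_p}_{(2)}^2\le m_2+2/p$. The condition numbers of these similarities are bounded in $n$, so almost all $S_n^{(p)}$ are $p$-bad.

We can therefore choose indices $n_1<n_2<\cdots$ such that $S_p':=S^{(p)}_{n_p}$ is $p$-bad, and such that the normalized trace of each word of length at most $p$ in $S_p',(S_p')^H$ is within $1/p$ of the corresponding trace for $T_p$. From now on we use a free ultrafilter on the indices $p$. Let $T'$ be the class of $(S_p')$. The traces of words in $T',(T')^*$ are the limits of those for $T_p$. Hence $\norm{T'}_{(2)}^2\le m_2$. By polynomial approximation, also
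\[
 \tfrac12\tau\log(|T'-z|^2+\eta)=\lim_p\tfrac12\tau\log(|T_p-z|^2+\eta)\ge U_T(z)
\]
for all $\eta>0$, because $U_{T_p}=U_T$. Thus $U_{T'}\ge U_T$.

For $|\lambda|\le1$, the area integral of $\log|z-\lambda|$ over the disc $|z|<2$ equals $\frac\pi2|\lambda|^2$ plus a constant. With Theorem~\ref{thm:brown}~(2) we obtain
\[
 0\le\frac2\pi\int_{|z|<2}(U_{T'}-U_T)=\int|z|^2d\beta_{T'}-m_2\le\norm{T'}_{(2)}^2-m_2\le0 .
\]
So the two potentials agree almost everywhere in this disc, and taking Laplacians gives $\beta_{T'}=\beta$. Moreover $\norm{T'}_{(2)}^2=\int|z|^2d\beta_{T'}$. By Theorem~\ref{thm:brown}~(1) and (2), $T'$ minimizes $\norm{\cdot}_{(2)}$ in its similarity orbit. For $H=T'(T')^*-(T')^*T'$, the derivative of $\norm{e^{tH}T'e^{-tH}}_{(2)}^2$ at $t=0$ is $2\tau(H^2)$. It must vanish, and hence $T'$ is normal.

\emph{Step 3: the normal model.} By Lemma~\ref{lem:lift}, $T'$ is also the class of a family of normal contractions $D_p$, whose eigenvalue distributions converge to $\beta$. Choose $r_1\in(0,r)$, $a'>a$ and $\alpha_1<\alpha$ with
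\[
 \frac{h(r_1)}{\log(1/r_1)}+a'<\alpha_1 .
\]
There is an $\eta\in(0,1]$ such that every closed disc of radius $2\eta$ with center in the annulus $r_1\le|z|\le1$ has measure less than $a'$. Otherwise compactness would yield an atom of mass at least $a'$ in this annulus. Every disc of radius $\eta$ with center in the annulus lies in one of finitely many of the larger discs. Thus, for almost all $p$, Lemma~\ref{lem:groups} applies to $D_p$ with $r_1$ and $w\le a'n_p$. We scale the resulting $W_p$ and put $X_p=W_pW_p^H$. By \eqref{eq:inertia} we get a bounded family with
\[
 X_p\ge I,\qquad D_pX_pD_p^H\le X_p,
\]
such that $D_pX_pD_p^H-r_1^2X_p$ has at most $\alpha_1n_p$ positive eigenvalues for almost all $p$.

\emph{Step 4: the contradiction.} The class $X$ of $(X_p)$ satisfies $T'X(T')^*\le X$. Further, $\norm{(T')^j}_{(2)}^2=\int|z|^{2j}d\beta\to0$ by (i). For $\varepsilon>0$ let $X_p'$ be given by Lemma~\ref{lem:repair} for the family $(S_p')$, and put $Y_p=X_p'+\varepsilon I$. Then $S_p'Y_p(S_p')^H\le Y_p$ and
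\[
 S_p'Y_p(S_p')^H-r^2Y_p=\big(D_pX_pD_p^H-r_1^2X_p\big)+\big(Z_p-(r^2-r_1^2)X_p\big),
\]
where the $Z_p$ are Hermitian and $\lim_p\norm{Z_p}_{(1)}\le4\varepsilon$. The second bracket has at most $n_p\norm{Z_p}_{(1)}/(r^2-r_1^2)$ positive eigenvalues. Fix $\varepsilon$ with $\alpha_1+4\varepsilon/(r^2-r_1^2)<\alpha$. The number of positive eigenvalues is subadditive, so the left-hand side has at most $n_c(n_p)$ of them for almost all $p$. The condition numbers of $Y_p^{1/2}$ are bounded. By \eqref{eq:inertia}, this contradicts the fact that $S_p'$ is $p$-bad for every $p$.
\end{proof}

\section{Optimal inner products and transfer operators}\label{sec:opt}

We call HPD matrices $B_n$ \emph{uniformly equivalent} to the reference inner product if $\sup_n\kappa(B_n)<\infty$. The first result shows that the bound of Proposition~\ref{prop:lower} is sharp.

\begin{theorem}\label{thm:main}
Let $(S_n)$ be a bounded family whose limiting Brown measure $\beta$ has no atoms outside the origin. Let $n_c/n\to\alpha\in(0,1)$ and $\delta\in(0,1)$. Then the infimum of the uniform rates for the tolerance $\delta$ is the number $r(\alpha,\delta)$ in \eqref{eq:rate}.

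Moreover, for every $r>r(\alpha,\delta)$ there are uniformly equivalent $B_n$ and, for each large $n$, one pair $(P,R)$ such that $\Pi_A$ is $B_n$-orthogonal and $\norm{S_nQ_\delta}_{B_n}\le r$.
\end{theorem}

\begin{proof}
By \eqref{eq:h}, a number $r>0$ satisfies $r\ge r(\alpha,\delta)$ if and only if $\delta\rho_\infty\le r$ and $h(r)\le\alpha\log(1/\delta)$. So Proposition~\ref{prop:lower} gives the lower bound. For $r>r(\alpha,\delta)$ both inequalities are strict, since $h$ is strictly decreasing where it is positive. We apply Theorem~\ref{thm:horn}~(ii) with $\gamma=r/\delta$ and $a=0$, and then Lemma~\ref{lem:compatible}.
\end{proof}

Under these assumptions, compatibility therefore costs nothing if the inner product is chosen properly. The theorem also decides whether a possibly divergent smoother can be used at all: a uniform rate below one exists if and only if
\[
 \delta\rho_\infty<1\qquad\text{and}\qquad\int\log^+|z|\,d\beta(z)<\alpha\log(1/\delta).
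\]

\begin{remark}
If $I-M_n^{-1}A_n$ is bounded, Theorem~\ref{thm:main} also gives the infimum of the uniform rates for $\nu_1$ pre- and $\nu_2$ post-smoothing steps, with $S_n=(I-M_n^{-1}A_n)^{\nu_1+\nu_2}$. The proof of Proposition~\ref{prop:lower} is unchanged. For the upper bound, $N$ such cycles consist of $\nu_1$ smoothing steps, $N-1$ cycles \eqref{eq:cycle}, one correction that does not increase the $B_n$-norm, and $\nu_2$ smoothing steps.
\end{remark}

Next we return to exact coarse solves. Since $\Pi_A$ has rank $n_c$, the singular value decomposition gives
\[
 \min_{P,R}\norm{S(I-\Pi_A)}_B=\min_{P,R}\norm{(I-\Pi_A)S}_B=\sigma^B_{n_c+1}(S).
\]
In the notation of \cite{NR1} this is $(1-\mu_{n_c+1})^{1/2}$. We now minimize it over $B$.

\begin{theorem}\label{thm:norm}
Let $\norm{S_n}<1$ for all $n$ and let $n_c/n\to\alpha\in(0,1)$. Assume that the limiting Brown measure $\beta$ has no atoms outside the origin and no mass on the unit circle. Then
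\[
 \inf_{(B_n)}\ \limsup_{n\to\infty}\ \sigma^{B_n}_{n_c+1}(S_n)=r_*(\alpha)
\]
with $r_*(\alpha)$ from \eqref{eq:rstar}, where the infimum is taken over all uniformly equivalent $B_n$ with $\norm{S_n}_{B_n}<1$. Furthermore,
\begin{equation}\label{eq:gain}
 r_*(\alpha)\le s(\alpha)\exp\Big(\frac1{1-\alpha}\int_0^\alpha\log s(u)\,du\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $s(u)<1$ for $u>0$. Splitting the integral in \eqref{eq:rstar} at $\alpha$ gives \eqref{eq:gain}, and in particular $r_*(\alpha)<1$. For $r\in(0,1)$, by \eqref{eq:h}, the inequality $h(r)\le\alpha\log(1/r)$ means that
\begin{equation}\label{eq:allt}
 \int_0^t\log s(u)\,du\le(t-\alpha)\log r\qquad(0\le t\le1).
\end{equation}
For $t\le\alpha$ this always holds strictly. Hence \eqref{eq:allt} is equivalent to $r\ge r_*(\alpha)$, and $r>r_*(\alpha)$ implies $h(r)<\alpha\log(1/r)$.

Let $(B_n)$ be as in the theorem, and let $r<1$ be larger than the limit superior. By Lemma~\ref{lem:compatible}, $r$ is a uniform rate for the tolerance $\delta=r$. Proposition~\ref{prop:lower} gives $r\ge r_*(\alpha)$.

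Conversely, let $r_*(\alpha)<r<1$. Theorem~\ref{thm:horn}~(i) with $\gamma=1$ gives matrices $B_n$, which we scale so that $I\le B_n\le CI$. Since $\norm{S_n}<1$, the matrices $B_n+\varepsilon I$ satisfy the strict smoothing assumption for every $\varepsilon>0$. The singular values grow by a factor of at most $(1+\varepsilon)^{1/2}$. For the finitely many remaining $n$ we take the identity. Now let $\varepsilon\downarrow0$ and $r\downarrow r_*(\alpha)$.
\end{proof}

If the $S_n$ in Theorem~\ref{thm:norm} are normal, the eigenvector transfer operators of \cite{Bra,Krz,NR1} give an asymptotic value of at least $s(\alpha)$. By \eqref{eq:gain} this is strictly larger than $r_*(\alpha)$, unless $s(\alpha)=0$. Apart from that case, an inner product in which the smoother is normal is not optimal.

The choice $\delta=r$ allows an induction over the levels, as in McCormick's V-cycle bound \cite{McC} and its nonsymmetric version \cite{NR2}. The coarse matrices can even be prescribed.

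\begin{corollary}\label{cor:V}
Let the assumptions of Theorem~\ref{thm:norm} hold for a hierarchy $(A_\ell,S_\ell)$ of sizes $n_0<n_1<\cdots$ with $n_c(n_\ell)=n_{\ell-1}$, and let $r_*(\alpha)<r<1$. Then there are a level $\ell_0$, a constant $K$ and transfer operators with $R_\ell^HA_\ell P_\ell=A_{\ell-1}$ for $\ell>\ell_0$ such that the V-cycle with one post-smoothing step and an exact solve on level $\ell_0$ has error operators with $\norm{E_\ell^N}\le Kr^N$ for all $\ell\ge\ell_0$ and all $N$.
\end{corollary}

\begin{proof}
For large $\ell$ take $B_\ell$ from Theorem~\ref{thm:horn}~(i) with $\gamma=1$, and the coarse space from Lemma~\ref{lem:compatible}~(2) with $\delta=r$. Choose its basis $P_\ell$ such that $P_\ell^HB_\ell P_\ell=B_{\ell-1}$, and put $R_\ell=A_\ell^{-H}B_\ell P_\ell B_{\ell-1}^{-1}A_{\ell-1}^H$. This does not change $\Pi_A$, and $R_\ell^HA_\ell P_\ell=A_{\ell-1}$. The recursive call returns $\tilde y=y-E_{\ell-1}y$, which is admissible if $\norm{E_{\ell-1}}_{B_{\ell-1}}\le r$. Since $E_{\ell_0}=0$, Lemma~\ref{lem:compatible}~(1) gives $\norm{E_\ell}_{B_\ell}\le r$ by induction.
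\end{proof}

\subsection{Sparse transfer operators}\label{sec:sparse}

Transfer operators built from eigenvectors or singular vectors are dense in general, and the formulas for $P_*$ and $R_*$ contain an inverse. We now show that neither is needed to approach the optimum of Theorem~\ref{thm:main}.

A sequence of matrices is \emph{sparse} if the number of nonzeros in each row and each column is bounded independently of $n$. Let $\mathcal G_n$ be the undirected graph of the nonzero entries of $A_n$ and $S_n$. We say that these graphs have \emph{small separators} if for every $\varepsilon>0$ there is a number $b$ such that deleting at most $\varepsilon n$ vertices of $\mathcal G_n$ leaves components with at most $b$ vertices. This holds for stencils of bounded width on regular grids, as one sees by cutting the grid into boxes. The first lemma adapts a counting argument for such graphs, cf.\ \cite{NewSoh}.

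\begin{lemma}\label{lem:pattern}
Let $(S_n)$ be bounded and sparse, and let the graphs have small separators. For every $\varepsilon>0$ there is a finite set of indices with the following property. For each large $n$ there are an index $m$ in this set and a matrix $\widehat S$, permutation similar to a direct sum of copies of $S_m$ and a zero block, such that
\[
 S_n=\widehat S+\Delta+L,\qquad\norm{\Delta}\le\varepsilon,
\]
and $L$ has at most $\varepsilon n$ nonzero rows.
\end{lemma}

\begin{proof}
Let $\varepsilon'>0$. From each graph we delete at most $\varepsilon'n$ vertices so that the components have bounded size. We sort the corresponding diagonal blocks of all $S_n$ into finitely many types, such that blocks of one type have the same size and differ by at most $\varepsilon$ in norm. Let the vector $f_n$ list, for each type, the fraction of vertices that lie in components of that type. By compactness there is a finite set of indices $m$ such that every $f_n$ is within $\varepsilon'$ of one of the $f_m$ in the $1$-norm.

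Given $n$ and such an $m$, take $\lfloor n/m\rfloor$ copies of $S_m$ and fill up with a zero block. Match their components with components of $S_n$ of the same type, as far as possible. On each side at most $2\varepsilon'n+m$ vertices remain unmatched, and this is at most $3\varepsilon'n$ for large $n$. Extend the matching to a permutation, which defines $\widehat S$. Let $\Delta$ be the part of $S_n-\widehat S$ in the matched rows and columns. It is block diagonal, so $\norm{\Delta}\le\varepsilon$. If $d$ bounds the number of nonzeros per column, the remainder $L$ has at most $3\varepsilon'(1+2d)n$ nonzero rows. We choose $\varepsilon'$ accordingly.
\end{proof}

The second lemma avoids the inverse of $A$ by eliminating the interior unknowns of the components.

\begin{lemma}\label{lem:R}
Let $(A_n)$ be sparse, and let the graphs have small separators. Let $G_n$ be sparse matrices with $n$ rows and at most $\alpha'n$ columns, where $\alpha'<\alpha$. Then for large $n$ there are sparse $R_n\in\C^{n\times n_c}$ of full rank with $\calN(R_n^HA_n)\subseteq\calN(G_n^H)$.
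\end{lemma}

\begin{proof}
Choose $\varepsilon$ with $\alpha'+2\varepsilon<\alpha$, and delete a separator of at most $\varepsilon n$ vertices. The remaining principal submatrix of $A^H$ is block diagonal with blocks of bounded size, and its rank is at least $n-2\varepsilon n$. In each block select a nonsingular submatrix of maximal size. Together they form a nonsingular submatrix $(A^H)_{\mathcal I\mathcal J}$ with a sparse inverse, where $|\mathcal J|\ge n-2\varepsilon n$. Let $Y$ contain this inverse in the positions $\mathcal J\times\mathcal I$ and zeros elsewhere. Then the columns of $I-YA^H$ with index in $\mathcal J$ vanish, and
\[
 A^{-H}G=YG+(I-YA^H)A^{-H}G .
\]
So $\calR(A^{-H}G)$ lies in the span of the nonzero columns of the sparse matrices $YG$ and $I-YA^H$. There are at most $(\alpha'+2\varepsilon)n\le n_c$ such columns. We select a basis among them and complete it by unit vectors to a matrix $R$ of rank $n_c$. Then $\calR(G)\subseteq\calR(A^HR)$, which is the claim.
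\end{proof}

\begin{theorem}\label{thm:sparse}
In addition to the assumptions of Theorem~\ref{thm:main}, let $(A_n)$ and $(S_n)$ be sparse, and let their graphs have small separators. Then for every $r>r(\alpha,\delta)$ the conclusion of Theorem~\ref{thm:main} holds with sparse matrices $B_n^{-1}$, $R$ and $P=B_n^{-1}A_n^HR$. The coarse matrix $A_c=P^HB_nP$ is then sparse and HPD.
\end{theorem}

\begin{proof}
For HPD $X$ and a subspace $\calF$ with basis matrix $Z$, put
\[
 X_\calF=Z(Z^HX^{-1}Z)^{-1}Z^H,\qquad\Psi(X,\calF)=\delta^2X+(1-\delta^2)X_\calF .
\]
The matrix $X^{-1/2}X_\calF X^{-1/2}$ is the orthogonal projection onto $X^{-1/2}\calF$. Hence $X_\calF$ increases with $\calF$, and $\delta^2X\le\Psi(X,\calF)\le X$. If $B=X^{-1}$ and $\Pi_A$ is $B$-orthogonal with kernel $\calF$, then $(I-\Pi_A)X=X_\calF$ and $Q_\delta XQ_\delta^H=Q_\delta^2X=\Psi(X,\calF)$. Therefore
\begin{equation}\label{eq:Psi}
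 \norm{SQ_\delta}_B\le r\quad\Longleftrightarrow\quad S\,\Psi(X,\calF)\,S^H\le r^2X .
\end{equation}

Choose $r(\alpha,\delta)<r_1<r_2<r$ and $\alpha_1\in(0,\alpha)$ with $h(r_1)<\alpha_1\log(1/\delta)$. We apply Theorem~\ref{thm:horn}~(ii) and Lemma~\ref{lem:compatible} with $\lfloor\alpha_1n\rfloor$ coarse variables and discard finitely many $n$. This gives matrices $I\le X_n\le CI$ and subspaces $\calF_n$ of codimension at most $\alpha_1n$ with
\[
 S_n\Psi(X_n,\calF_n)S_n^H\le r_1^2X_n .
\]
In particular $\norm{S_n^j}^2\le C(r_1/\delta)^{2j}$ for all $j$.

Let $\varepsilon\in(0,1]$, to be fixed below, and write $S=S_n=\widehat S+\Delta+L$ as in Lemma~\ref{lem:pattern}. Let $\widehat X$ and $\widehat\calF$ be the corresponding direct sums of copies of $X_m$ and $\calF_m$. On the zero block we use the identity and the whole space. Then $\widehat X$ and $\widehat X^{-1}$ are sparse, and $\widehat\calF$ is the kernel of a sparse matrix with at most $\alpha_1n$ rows. The matrix $Y=\Psi(\widehat X,\widehat\calF)$ satisfies $Y\le CI$ and $\widehat SY\widehat S^H\le r_1^2\widehat X$. Let $\Lambda$ be the diagonal projection onto the nonzero rows of $L$. For every $t>0$,
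\[
 SYS^H\le(1+t)(r_1+\varepsilon\sqrt C)^2\widehat X+(1+1/t)\,C\norm{L}^2\Lambda ,
\]
and $\norm{L}\le2\sup_n\norm{S_n}+1$. Fixing a small $t$, we obtain for all small $\varepsilon$
\begin{equation}\label{eq:defect}
 SYS^H\le r_2^2\widehat X+c\Lambda
\end{equation}
with a constant $c$ that is independent of $\varepsilon$ and $n$. Now choose $J$ with $cC(r_1/r)^{2J}\le r^2-r_2^2$. Then fix $\varepsilon$ so small that \eqref{eq:defect} holds and $\alpha_1+J\varepsilon<\alpha$. Define
\[
 H=\frac c{r^2}\sum_{j=0}^{J-1}\Big(\frac\delta r\Big)^{2j}S^j\Lambda(S^j)^H,\qquad X=\widehat X+H,\qquad
 \calF=\widehat\calF\cap\bigcap_{j=0}^{J-1}\calN\big(\Lambda(S^j)^H\widehat X^{-1}\big).
\]
The matrices $X$ are sparse and have bounded condition numbers. Moreover $\calF=\calN(G^H)$ for a sparse $G$ with at most $(\alpha_1+J\varepsilon)n$ columns.

For $x\in\calF$ we have $H\widehat X^{-1}x=0$, and hence $X^{-1}x=\widehat X^{-1}x$. It follows that $X_\calF=\widehat X_\calF\le\widehat X_{\widehat\calF}$, so that $\Psi(X,\calF)\le Y+\delta^2H$. With \eqref{eq:defect} and the choice of $J$ we get
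\begin{align*}
 S\,\Psi(X,\calF)\,S^H&\le r_2^2\widehat X+c\Lambda+\delta^2SHS^H\\
 &=r_2^2\widehat X+r^2H+c(\delta/r)^{2J}S^J\Lambda(S^J)^H\ \le\ r^2X .
\end{align*}
Finally, Lemma~\ref{lem:R} gives a sparse $R$ with $\calN(R^HA)\subseteq\calF$, and the last inequality remains true for this smaller subspace. Put $B=X^{-1}$ and $P=XA^HR$. Then $A_c=R^HAXA^HR=P^HBP$ is HPD, and $\Pi_A$ is $B$-orthogonal with kernel $\calN(R^HA)$. The claim follows from \eqref{eq:Psi}.
\end{proof}

The bound on the number of nonzeros depends on $r$. The construction may also couple distant parts of the mesh, so we do not claim that the stencils are geometrically local.

\subsection{Some examples}

The first example shows that neither the eigenvalues nor the singular values of the smoother give the uniform optimum.

\begin{example}\label{ex:upwind}
Let $Z_n$ be the lower shift matrix and let $A_n=I-Z_n$ be the upwind discretization of advection. With $M_n=2I$ we have $S_n=\frac12(I+Z_n)$ and $\norm{S_n}<1$. Let $n$ be even and $n_c=n/2$. The matrix $S_n$ differs from a circulant matrix by rank one. Hence $\beta$ is the uniform distribution on the circle $|z-\frac12|=\frac12$, and $s(t)=\cos(\pi t/2)$.

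For $B=I$, the optimal error norm tends to $\cos(\pi/4)\approx0.707$. Over all $B$ that satisfy the smoothing assumption, its infimum is $1/4$ for every $n$. Indeed, $\det S_n=2^{-n}$ gives the lower bound. For the upper bound, Theorem~\ref{thm:WH} gives a matrix with the single eigenvalue $\frac12$ and the singular values $1-\varepsilon$ and $\frac1{4(1-\varepsilon)}$, each $n/2$ times. An arbitrarily small change of the superdiagonal of its Schur form makes it similar to $S_n$.

By Theorem~\ref{thm:norm}, the optimum over uniformly equivalent inner products lies strictly between these values. A numerical evaluation of \eqref{eq:rstar} gives $r_*(1/2)\approx0.441$.
\end{example}

The freedom in the inner product gives a gain even for HPD problems.

\begin{example}
Let $A_n=\operatorname{tridiag}(-1,2,-1)$ and $M_n=4I$, with the energy norm as reference norm. Then $s(t)=\cos^2(\pi t/2)$. For $\alpha=1/2$ and one smoothing step, the optimal interpolation of \cite{XuZik,Bra} has the asymptotic rate $1/2$. In contrast, $r_*(1/2)$ is the square of the value in Example~\ref{ex:upwind}, that is approximately $0.195$. By Corollary~\ref{cor:V}, every rate above $r_*(1/2)$ is reached by a Petrov--Galerkin V-cycle, with a constant $K$ that does not depend on the number of levels. We do not claim sparsity for this V-cycle.
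\end{example}

Finally, the assumption on atoms cannot simply be dropped.

\begin{example}
Let $S_n=\lambda I$ with $0<\lambda<1$. Then \eqref{eq:rate} equals $\delta^\alpha\lambda$. But for a fixed pair $(P,R)$, an error in $\calN(R^HA)$ is never corrected and is multiplied by $\lambda$ in each cycle. Thus the second part of Theorem~\ref{thm:main} fails. In general, Theorem~\ref{thm:horn} shows that it suffices to increase the coarsening ratio by the mass $a$ of the largest atom outside the origin.
\end{example}

\section{Conclusions}

We have determined the best mesh-independent rate of two-grid methods with inexact coarse solves, for bounded families of smoothers whose limiting Brown measure has no atoms outside the origin. The rate depends on the smoother only through this measure and the uniform growth rate of its powers. It is approached by compatible transfer operators in uniformly equivalent inner products. In this sense the use of $B$-orthogonal corrections in \cite{NR1,NR2} involves no loss, provided that $B$ is optimized too. For sparse problems with small separators, sparsity involves no loss either.

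For strictly contractive smoothers whose measure also has no mass on the unit circle, we obtained the best two-grid bound under the smoothing assumption, together with V-cycles that approach it. Explicit bounds for the condition numbers and the stencil sizes remain open, as does the exact optimum in the presence of atoms.

\begin{thebibliography}{99}\small
\bibitem{Ali} A.~Ali, J.~Brannick, K.~Kahl, O.~A. Krzysik, J.~B. Schroder, and B.~S. Southworth, \emph{Generalized optimal AMG convergence theory for nonsymmetric and indefinite problems}, arXiv:2401.11146.
\bibitem{Alu} A.~Aluthge, \emph{On $p$-hyponormal operators for $0<p<1$}, Integral Equations Operator Theory, 13 (1990), pp.~307--315.
\bibitem{Ara} H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett. Math. Phys., 19 (1990), pp.~167--170.
\bibitem{Boc} J.~Bochi, \emph{Ergodic optimization of Birkhoff averages and Lyapunov exponents}, in Proceedings of the International Congress of Mathematicians, Rio de Janeiro, 2018.
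\bibitem{Bra} J.~Brannick, F.~Cao, K.~Kahl, R.~D. Falgout, and X.~Hu, \emph{Optimal interpolation and compatible relaxation in classical algebraic multigrid}, SIAM J. Sci. Comput., 40 (2018), pp.~A1473--A1493.
\bibitem{Bro} L.~G. Brown, \emph{Lidskii's theorem in the type II case}, in Geometric Methods in Operator Algebras (Kyoto, 1983), Pitman Res. Notes Math. Ser. 123, Longman, 1986, pp.~1--35.
\bibitem{CiaVan} G.~Ciaramella and T.~Vanzan, \emph{On the asymptotic optimality of spectral coarse spaces}, arXiv:2103.09598.
\bibitem{DykSch} K.~Dykema and H.~Schultz, \emph{Brown measure and iterates of the Aluthge transform for some operators arising from measurable actions}, Trans. Amer. Math. Soc., 361 (2009), pp.~6583--6593.
\bibitem{EliMit} N.~Elia and S.~K. Mitter, \emph{Stabilization of linear systems with limited information}, IEEE Trans. Automat. Control, 46 (2001), pp.~1384--1400.
\bibitem{HS} U.~Haagerup and H.~Schultz, \emph{Invariant subspaces for operators in a general II$_1$-factor}, Publ. Math. Inst. Hautes \'Etudes Sci., 109 (2009), pp.~19--111.
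\bibitem{Horn} A.~Horn, \emph{On the eigenvalues of a matrix with prescribed singular values}, Proc. Amer. Math. Soc., 5 (1954), pp.~4--7.
\bibitem{Krz} O.~A. Krzysik, B.~S. Southworth, G.~A. Wimmer, A.~Ali, J.~Brannick, and K.~Kahl, \emph{Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems}, arXiv:2505.05598.
\bibitem{ManSou} T.~A. Manteuffel and B.~S. Southworth, \emph{Convergence in norm of nonsymmetric algebraic multigrid}, arXiv:1806.04274.
\bibitem{McC} S.~F. McCormick, \emph{Multigrid methods for variational problems: general theory for the V-cycle}, SIAM J. Numer. Anal., 22 (1985), pp.~634--643.
\bibitem{NR1} R.~Nabben and L.~Rooch, \emph{Optimal transfer operators for nonsymmetric two-grid methods}, arXiv:2604.21648.
\bibitem{NR2} R.~Nabben and L.~Rooch, \emph{Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods}, arXiv:2604.21815.
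\bibitem{NewSoh} I.~Newman and C.~Sohler, \emph{Every property of hyperfinite graphs is testable}, SIAM J. Comput., 42 (2013), pp.~1095--1112.
\bibitem{Not} Y.~Notay, \emph{Convergence analysis of perturbed two-grid and multigrid methods}, SIAM J. Numer. Anal., 45 (2007), pp.~1035--1044.
\bibitem{Qiu} L.~Qiu, G.~Gu, and W.~Chen, \emph{Stabilization of networked multi-input systems with channel resource allocation}, IEEE Trans. Automat. Control, 58 (2013), pp.~554--568.
\bibitem{SouMan} B.~S. Southworth and T.~A. Manteuffel, \emph{On compatible transfer operators in nonsymmetric algebraic multigrid}, arXiv:2307.05900.
\bibitem{Weyl} H.~Weyl, \emph{Inequalities between the two kinds of eigenvalues of a linear transformation}, Proc. Natl. Acad. Sci. USA, 35 (1949), pp.~408--411.
\bibitem{XuZik} J.~Xu and L.~Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer., 26 (2017), pp.~591--721.
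\bibitem{Xu} X.~Xu, \emph{Convergence analysis of two-grid methods for nonsymmetric positive definite systems}, arXiv:2204.07918.
\end{thebibliography}

\end{document}
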